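\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{The Fixed-Look Limit of SPRT-z: A Simpler Proof by Monotone Stopping and Common Random Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential tests in online experiments are often calibrated on Brownian paths and then run on non-Gaussian outcomes with estimated parameters. Ho and Thomas justify this practice for SPRT-z with a fixed-look limit theorem. The deployed score approaches an oracle score, at an explicit rate under fourth moments, and the Type I error approaches that of the Brownian rule.

We prove all three conclusions under the same assumptions, using only two limit theorems: the weak law of large numbers and the one-dimensional central limit theorem. One inequality gives both statements about the gap, for one-sided and two-sided tests at once. Monotonicity of the stopping rule then reduces the Type I error statement to a pointwise limit. The proof needs no delta method and no theory of multivariate weak convergence. The same inequality gives a finite-sample gap bound that does not depend on the number of looks.
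\end{abstract}

\section{Introduction}

Experimenters who monitor an A/B test rarely know its baseline mean or its arm variances. SPRT-z \citep{ho2026} adapts the Sequential Probability Ratio Test of \citet{wald1947} to this setting by re-estimating them at every look. The resulting score is not an exact log-likelihood ratio, so its Type I error needs a separate justification.

Gaussian approximation of sequential tests with estimated parameters goes back to \citet{bartlett1946} and \citet{cox1963}, with supporting theory by \citet{breslow1969}. For a finite schedule of looks, \citet{jennison1997} establish joint asymptotic normality of maximum likelihood estimators in regular models, and \citet{aronowitz2023} bound the approximation error by Stein's method. \citet{mathis2026} allow arbitrarily dense looks on a bounded horizon, assuming more than two moments.

The main theorem of \citet[Theorem~1]{ho2026} treats SPRT-z itself under finite variance. Their proof, the only one we know, establishes weak convergence of the vector of scores and applies the Portmanteau lemma to the rejection set. It obtains the rate by a second argument, using a central limit theorem (CLT) for sample moments and the delta method.

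We keep their oracle reference and simplify the rest. There are three contributions:
\begin{enumerate}
    \item \textbf{One gap inequality}: a deterministic bound gives convergence of the gap and its rate for all three scores, with no CLT.
    \item \textbf{A pointwise limit for the decision}: monotonicity removes the estimates from the problem, after which the scalar CLT suffices.
    \item \textbf{A finite-sample rate}: as a by-product, the fourth-moment rate holds with explicit constants for any number of looks.
\end{enumerate}

Section~\ref{sec:test} defines the test, Section~\ref{sec:typeI} explains the argument and compares it with the original, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:limit} contains the theorem and its entire proof. Appendix~\ref{app:finite} gives the finite-sample bound, which the proof does not use.

\section{SPRT-z and Its Oracle Reference}
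\label{sec:test}

All definitions in this section are those of \citet{ho2026}.

\subsection{Deployed and Oracle Scores}

A burn-in sample arrives at look $0$, and a new cohort arrives at each decision look $m=1,\dots,K$. For treatment and control arms $g\in\{t,c\}$, let $n_{g,m}$, $\bar x_{g,m}$ and $s_{g,m}^2$ be the cumulative count, sample mean and unbiased sample variance. Under the null law $P_0$, the arms have mean $\mu$ and variances $\sigma_g^2$. The lagged, current and oracle information are
\[
I_m=\Bigl(\sum_g\frac{s_{g,m-1}^2}{n_{g,m}}\Bigr)^{-1},\qquad
J_m=\Bigl(\sum_g\frac{s_{g,m}^2}{n_{g,m}}\Bigr)^{-1},\qquad
I_m^*=\Bigl(\sum_g\frac{\sigma_g^2}{n_{g,m}}\Bigr)^{-1}.
\]
With $D_m=\bar x_{t,m}-\bar x_{c,m}$ and relative minimum detectable effect $r$, the deployed score $C_m$ and oracle score $C_m^*$ are
\begin{align*}
\psi_m&=r\bar x_{c,m-1}\sqrt{I_m}, & z_m&=D_m\sqrt{J_m}, & C_m&=h(\psi_mz_m)-\tfrac12\psi_m^2,\\
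\psi_m^*&=r\mu\sqrt{I_m^*}, & z_m^*&=D_m\sqrt{I_m^*}, & C_m^*&=h(\psi_m^*z_m^*)-\tfrac12(\psi_m^*)^2.
\end{align*}
Here $h(x)=x$ or $h(x)=-x$ for a directional test, and $h(x)=\log\cosh x$ for the two-sided test. In each case $|h'|\le1$, and $h$ takes each value at most twice. We use nothing else about $h$.

\subsection{Decision Boundaries}

Fix $B<A$. The test stops the first time its score leaves $(B,A)$, and it rejects if that score is at least $A$. It does not reject if all $K$ scores lie in $(B,A)$. A look is \emph{invalid} if either estimated variance sum above is zero. Such a look receives score zero and produces no decision.

\section{Type I Error via Monotone Stopping}
\label{sec:typeI}

The theorem concerns experiments with growing burn-in and traffic, a shrinking target, and a fixed number of looks. It says that $\max_m|C_m-C_m^*|$ vanishes and that the null rejection probability tends to its Brownian value (Theorem~\ref{thm:main}, Appendix~\ref{app:limit}).

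\subsection{The Two Steps}

Estimation multiplies $\psi_m^*z_m^*$ and $(\psi_m^*)^2$ by factors near one. Because $|h'|\le1$, the gap is at most the largest relative estimation error times a variable with bounded mean. Any rate for the estimates is therefore a rate for the gap.

Raising the scores can only favour rejection, even with a futility boundary. When the gap is small, the deployed test thus lies between two slightly shifted oracle tests. These depend on the data only through $2K$ independent scalar sums. We generate each sum from one uniform variable, reused for every sample size. With these common random numbers the scores converge pointwise, and the decision is eventually constant on almost every path.

\subsection{Comparison with the Original Proof}

Table~\ref{tab:comparison} lists what each proof requires. The original is also brief on the page, since it cites the theorems in the middle column. The present proof has fewer separate arguments, and both of its limit theorems are already needed there.

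\begin{table}[ht]
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\centering
\small
\begin{tabular}{lp{0.38\linewidth}p{0.33\linewidth}}
\toprule
\textbf{Task} & \textbf{Ho and Thomas} & \textbf{This paper}\\
\midrule
Vanishing gap & Consistency, limits for $\psi_m$ and $z_m$, and an expansion of the directional gap & Equation~\ref{eq:gap} and the weak law\\
Two-sided gap & Likelihood-ratio mixture identity & No separate step\\
Rate & Sample-moment CLT and delta method & Equation~\ref{eq:gap} and Chebyshev\\
Oracle limit & Multivariate CLT and continuous mapping & Scalar CLT and quantiles\\
Deployed decision & Slutsky's lemma (implicitly) and the Portmanteau lemma in $\mathbb R^K$ & Monotonicity and bounded convergence\\
\bottomrule
\end{tabular}
\end{table}

The individual devices are not new. The ratios of deployed to oracle quantities, and the observation that the Brownian score almost surely misses both boundaries, appear in \citet{ho2026}. Shifting a threshold to absorb a small error is the usual proof of Slutsky's lemma. The quantile construction is the elementary real-line case of the representation of \citet{skorokhod1956}; see \citet[Section~25]{billingsley1995}. We verify it where it is used.

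\section{Conclusion}
\label{sec:conclusion}

The fixed-look limit of SPRT-z follows from a Lipschitz score, a monotone stopping rule, and two classical scalar limit theorems. The gap bound is explicit and extends to any number of looks, although its constants are conservative. As in the original theorem, the Type I error conclusion is asymptotic and holds for fixed $K$.

\appendix

\section{Statements and Proofs}

\subsection{Fixed-Look Local Limit}
\label{app:limit}

\paragraph{Design and assumptions.}
The integer $K\ge1$ and the positive numbers $c$, $\rho_t,\rho_c$ and $f_1,\dots,f_K$ are fixed, with $\rho_t+\rho_c=\sum_{k=1}^Kf_k=1$. Write $F_m=\sum_{k=1}^mf_k$, so $F_0=0$. Let $N\to\infty$ through designs with integer counts
\[
n_{g,m}=\rho_g(\nu_N+NF_m),\qquad r=c/\sqrt N,\qquad
\nu_N\to\infty,\qquad \nu_N/N\to f_0\in[0,\infty).
\]
All outcomes are independent. Each arm has its own fixed distribution, with the shared mean $\mu\ne0$ and variance $\sigma_g^2\in(0,\infty)$. For a standard Brownian motion $W$, put
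\[
v=\frac{\sigma_t^2}{\rho_t}+\frac{\sigma_c^2}{\rho_c},\qquad
t_m=\frac{f_0+F_m}{1+f_0},\qquad
\Psi=c\mu\sqrt{\frac{1+f_0}{v}},\qquad
L_m=h(\Psi W_{t_m})-\tfrac12\Psi^2t_m.
\]
Let $E_N$ be the event that the deployed test rejects, and let $p_\infty$ be the probability that the same rule rejects on $L=(L_1,\dots,L_K)$. Write $G_N=\max_{1\le m\le K}|C_m-C_m^*|$. We usually suppress the index $N$.

\paragraph{Classical results used.}
The \emph{weak law} says that averages of i.i.d.\ integrable variables converge in probability to their mean. The \emph{scalar CLT} says that the distribution function of a standardised sum of i.i.d.\ real variables with positive finite variance converges pointwise to the standard normal distribution function $\Phi$. See \citet{billingsley1995} for both.

\begin{theorem}[Fixed-look local limit; Ho and Thomas]
\label{thm:main}
For each of the three choices of $h$,
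\[
G_N\xrightarrow{p}0\qquad\text{and}\qquad P_0(E_N)\to p_\infty.
\]
When both arms also have finite fourth moments, $G_N=O_p(\nu_N^{-1/2}+N^{-1/2})$.
\end{theorem}

\begin{proof}
Put $S_m=\psi_m^*z_m^*$ and $\tau_m=(\psi_m^*)^2$. Since $z_m^*$ is standardised, $\E S_m^2=\tau_m\to\Psi^2t_m>0$.

\medskip
\noindent\textbf{Score gap.}
Let $\varepsilon$ be the largest of the relative errors $|\bar x_{c,m}/\mu-1|$ and $|s_{g,m}^2/\sigma_g^2-1|$ over both arms and $0\le m\le K$. If $\varepsilon\le\frac12$, every look is valid and
\[
C_m=h\Bigl(\frac{b}{\sqrt{uw}}\,S_m\Bigr)-\frac{b^2}{u}\,\frac{\tau_m}{2},
\qquad
b=\frac{\bar x_{c,m-1}}{\mu},\quad u=\frac{I_m^*}{I_m},\quad w=\frac{I_m^*}{J_m},
\]
with $b,u,w\in[1-\varepsilon,1+\varepsilon]$. The two multipliers differ from one by at most $2\varepsilon/(1-\varepsilon)\le4\varepsilon$ and $(3\varepsilon+\varepsilon^2)/(1-\varepsilon)\le8\varepsilon$. As $|h'|\le1$,
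\begin{equation}
\label{eq:gap}
|C_m-C_m^*|\le4\varepsilon\,(|S_m|+\tau_m)\qquad\text{whenever }\varepsilon\le\tfrac12.
\end{equation}
The last factor has bounded mean, so it remains to bound $\varepsilon$. For $n$ outcomes $X_i$ from one arm, $n(\bar x-\mu)^2$ has mean $\sigma^2$. Hence $\bar x-\mu=O_p(n^{-1/2})$, and the second term in
\[
s^2-\sigma^2=\frac{\sum_{i=1}^n\{(X_i-\mu)^2-\sigma^2\}}{n-1}+\frac{\sigma^2-n(\bar x-\mu)^2}{n-1}
\]
is $O_p(n^{-1})$. The first term is $o_p(1)$ by the weak law, and $O_p(n^{-1/2})$ under fourth moments by Chebyshev's inequality. Each of the finitely many estimates has $n\ge\rho_g\nu_N$. Thus $\varepsilon=o_p(1)$, and $\varepsilon=O_p(\nu_N^{-1/2})$ under fourth moments. This proves both claims about $G_N$.

\medskip
\noindent\textbf{Rejection probability.}
Let $\varphi(x)\in\{0,1\}$ indicate rejection on the score path $x\in\mathbb R^K$. This function is nondecreasing: if $x$ rejects at look $m$, any path $y\ge x$ stays above $B$ through look $m$ and reaches $A$ by then. Take constants $\eta_N\to0$ slowly enough that $P_0(\varepsilon\le\frac12,\ G_N\le\eta_N)\to1$. Shifting every coordinate by $\eta_N$ gives
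\begin{equation}
\label{eq:sandwich}
\E\varphi(C^*-\eta_N)-o(1)\le P_0(E_N)\le\E\varphi(C^*+\eta_N)+o(1).
\end{equation}

Count the burn-in as part of cohort $1$, so the cohort sizes are $\ell_1=\nu_N+f_1N$ and $\ell_k=f_kN$ for $k\ge2$. Let $Z_{g,k}$ be the standardised sum of the outcomes in arm $g$ of cohort $k$. These $2K$ variables are independent, and they determine $C^*$ through
\begin{equation}
\label{eq:walk}
S_m=\frac{c\mu}{v}\sum_{k=1}^m\sqrt{\frac{\ell_k}{N}}
\Bigl(\frac{\sigma_t}{\sqrt{\rho_t}}Z_{t,k}-\frac{\sigma_c}{\sqrt{\rho_c}}Z_{c,k}\Bigr).
\end{equation}
To evaluate the expectations in Equation~\ref{eq:sandwich}, we may therefore generate each $Z=Z_{g,k}$ as $\inf\{x:H_N(x)\ge U\}$. Here $H_N$ is its distribution function, and the $U=U_{g,k}$ are independent uniforms on $(0,1)$, the same for every $N$. If $x<\Phi^{-1}(U)<x'$, the scalar CLT gives $H_N(x)<U<H_N(x')$ for large $N$, and so $x\le Z\le x'$. Thus $Z\to\Phi^{-1}(U)$ pointwise.

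The coefficients in Equation~\ref{eq:walk} also converge. So $(S_m)$ converges pointwise to a centred Gaussian walk with variances $\Psi^2t_m$, which we may take as $(\Psi W_{t_m})$, and $C^*\pm\eta_N\to L$. Almost surely no $L_m$ equals $A$ or $B$, because $\Psi W_{t_m}$ has a density and $h$ takes each value at most twice. On that event $\varphi(C^*\pm\eta_N)=\varphi(L)$ for all large $N$. By bounded convergence, both sides of Equation~\ref{eq:sandwich} tend to $\E\varphi(L)=p_\infty$.
\end{proof}

\subsection{A Finite-Sample Bound for Any Number of Looks}
\label{app:finite}

Equation~\ref{eq:gap} holds at every sample size, so it also gives an explicit form of the rate. We use two further standard facts. Doob's inequality states that $\E\max_{j\le k}M_j^2\le4\E M_k^2$ for a square-integrable martingale $M$ \citep{doob1953}. The sample mean and unbiased sample variance of i.i.d.\ square-integrable observations are U-statistics, and so form martingales when read in order of decreasing sample size (\citealp{berk1966}; \citealp[Chapter~5]{serfling1980}).

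\begin{proposition}[Finite-sample gap]
Take any one design from Appendix~\ref{app:limit} with $n_{g,0}\ge2$, and suppose each arm has finite kurtosis $\kappa_g=\E(X_g-\mu)^4/\sigma_g^4$. Then
\[
\E\min(1,G_N)\le8\,(1+|\psi_K^*|)^2\sqrt{\frac{V}{\nu_N}},
\qquad
V=\frac{\sigma_c^2}{\rho_c\mu^2}+\frac{2\kappa_t}{\rho_t}+\frac{2\kappa_c}{\rho_c}.
\]
The right side depends on neither $K$ nor $f_1,\dots,f_K$, since $(\psi_K^*)^2=c^2\mu^2(1+\nu_N/N)/v$.
\end{proposition}

\begin{proof}
For $n\ge2$ observations, $\operatorname{Var}(s^2/\sigma^2)=\{\kappa-(n-3)/(n-1)\}/n\le2\kappa/n$. Apply Doob's inequality to the three sequences of signed relative errors, read from look $K$ back to look $0$, and add the bounds. This gives $\E\varepsilon^2\le4V/\nu_N$. By Equation~\ref{eq:walk}, $(S_m)$ is a martingale, so $\E\max_mS_m^2\le4\tau_K$. On every path,
\[
\min(1,G_N)\le\varepsilon\bigl(2+4\max_m|S_m|+4\tau_K\bigr).
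\]
This follows from Equation~\ref{eq:gap} and $\tau_m\le\tau_K$ if $\varepsilon\le\frac12$, and from $2\varepsilon>1$ otherwise. By Cauchy--Schwarz, the right side has mean at most
\[
2\sqrt{V/\nu_N}\,\bigl(2+8\sqrt{\tau_K}+4\tau_K\bigr)\le8\,(1+\sqrt{\tau_K})^2\sqrt{V/\nu_N}.\qedhere
\]
\end{proof}

\end{document}
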